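# Privacy-preserving Statistical Estimation with One Draw per Coordinate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smith (STOC 2011) proved that every generically asymptotically normal statistic has a differentially private counterpart with the same asymptotic distribution. His estimator evaluates the statistic on blocks of the data, privately estimates two quartiles of the results, widens the interval between them, clips, averages and adds noise. A statistic of unbounded range requires a further private search for location and scale.

We give a shorter proof, in which all of the private steps become a single draw from an explicit density. The density is built from moving averages of the sorted block estimates. One argument covers both the bounded and the unbounded version of the theorem, including polynomially growing dimension and privacy parameters.

**Keywords:** Differential Privacy, Asymptotic Normality, Trimmed Mean

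## 1. INTRODUCTION

A basic question about differential privacy is how much accuracy it costs in statistical inference. Smith [Smi11] showed that, to first order, it often costs nothing. If a statistic $T$ is asymptotically normal, with small bias and bounded third moment, then some private algorithm has the same asymptotic distribution as $T$.

The starting point of his proof, which we keep, is that the average of $T$ over $k$ disjoint blocks of the data behaves like $T$ on the whole sample. The difficulty is to release this average privately, knowing neither its location nor its scale. We do so using the following observation.

> Sort the $k$ block estimates, and slide a window containing nearly all of them from left to right. The window averages bracket the overall average, and they lie much closer together than one standard error. Changing one record moves each of them no further than the adjacent one.

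Any point between the extreme window averages is therefore accurate enough, and the last property lets us sample such a point privately. No quantile, range or scale is estimated, nothing is clipped, and no noise has to be calibrated. The accuracy of this step is a statement about a fixed list of numbers, whose hypotheses follow from Markov's and Chebyshev's inequalities.

#### Previous Work.

The theorem is Smith's [Smi11, Theorems 3 and 4]. From his proof we retain subsample-and-aggregate [NRS07] with $n^{2/5}$ blocks and the balance between bias and variance. We also follow him in using third moments to control both the variance and the largest block error. We invoke none of his lemmas. His unbounded version depends on the estimators of Dwork and Lei [DL09], through a reduction whose details are deferred. Here it costs one extra term in a density.

An earlier paper [Smi08] simply adds Laplace noise to the block average. That requires $k\gg\sqrt n$, whereas bias $O(1/n)$ requires $k\ll\sqrt n$, so it does not give the theorem. Later private mean estimators [KV18, KSU20, DY23, RS25] are natural substitutes for Smith's aggregator. They share its pattern of finding an interval, clipping and adding noise, and each stage needs its own analysis. Bun and Steinke [BS19] instead bound the smooth sensitivity of the trimmed mean on a known range.

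Closest to our aggregator is the inverse sensitivity mechanism for the trimmed mean, due to Asi and Duchi [AD20]. For $\delta=0$ ours is essentially that instance of the exponential mechanism [MT07], with the Cauchy base measure that Khodak et al. [KADV23] use for quantiles. That pure privacy needs no a priori range was shown for means by Dong and Yi [DY23]. For $\delta>0$ we use ratios of volumes of nested level sets, as in [BGS+21, LKO22, HKMN23]. We put these ratios into the density itself, so no separate stability test is needed. We have not seen this particular density elsewhere.

For growing dimension we use Lindeberg's replacement method with a smoothed maximum, following [Cha05, CCK17a].

#### Basic Tools.

From differential privacy, the main proof uses only basic composition: the parameters of several private releases add up [DR14]. To handle growing dimension we quote one fact about Gaussians, inequality (1) below.

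#### Preliminaries.

For random vectors in $\mathbb R^d$, let
$$\mathsf{KS}(U,V)=\sup_R|\Pr(U\in R)-\Pr(V\in R)|,$$
where $R=\{x: a_j\le x_j\le b_j\text{ for all }j\}$ ranges over rectangles, possibly empty. Allowing open or unbounded sides does not change the supremum. For real $\eta$, let $R^\eta$ be the rectangle with endpoints $a_j-\eta$ and $b_j+\eta$. Put $\ell=\log(4d)$.

Nazarov's inequality ([Naz03]; see [CCK17b, Theorem 1]) concerns a centered Gaussian vector $V\in\mathbb R^p$ with unit variances. It states that $\Pr(V\le y+\eta\mathbf 1)-\Pr(V\le y)\le\eta(\sqrt{2\log p}+2)$ for all $y\in\mathbb R^p$ and $\eta>0$. If $G\in\mathbb R^d$ is such a vector, taking $V=(G,-G)$ gives
$$\Pr(G\in R^\eta)-\Pr(G\in R)\le4\eta\sqrt\ell. \tag{1}$$

#### Differential Privacy.

**Definition 1** ([DMNS06, DKM+06]). *An algorithm $A$ is $(\varepsilon,\delta)$-differentially private if $\Pr(A(x')\in F)\le e^\varepsilon\Pr(A(x)\in F)+\delta$ for every event $F$ and all $x,x'\in\mathcal D^n$ that differ in one position.*

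As in [Smi11], the main argument treats $n$ as public. Section 2.4.1 removes this assumption.

#### Asymptotic Normality.

Let $X_1,X_2,\dots$ be i.i.d. from $P$, and let $T:\mathcal D^*\to\mathbb R^d$. In [Smi11], $T$ is *generically asymptotically normal* at $P$ if there are $\theta\in\mathbb R^d$ and a symmetric positive definite $\Sigma$ with three properties:

- The vector $\sqrt m\,\Sigma^{-1}(T(X_1,\dots,X_m)-\theta)$ converges in distribution to $N(0,I)$.
- The bias of $T(X_1,\dots,X_m)$ is $O(1/m)$.
- The projection of the first vector on any unit vector has third absolute moment $O(1)$.

The theorem also lets $d$ grow with $n$, so these conditions need a uniform meaning, which [Smi11] leaves implicit. We use the following one, in which everything except $C$ may depend on $n$.

**Definition 2 (Generic Normality).** *The statistic $T$ is generically asymptotically normal at $P$ if there are $\theta\in\mathbb R^d$, scales $\sigma_j>0$, a centered Gaussian vector $G$ with unit variances, a number $\rho>0$ and a constant $C\ge2$ such that the standardized errors*
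$$Y_j(m)=\sqrt m\,\bigl(T_j(X_1,\dots,X_m)-\theta_j\bigr)/\sigma_j$$
*satisfy, for all large $n$, all $\sqrt n\le m\le n$ and all $j$:*

1. *(Normality) $\mathsf{KS}(Y(m),G)\le\rho$, where $\rho\,\ell^9\to0$;*
2. *(Bias) $|E\,Y_j(m)|\le C/\sqrt m$;*
3. *(Third moment) $E|Y_j(m)|^3\le C$.*

Every fixed pair $T,P$ that meets Smith's definition meets this one. Take $\sigma_j=\|\Sigma e_j\|_2$, so that $Y_j(m)$ is the projection of his normalized vector on the unit vector $\Sigma e_j/\sigma_j$. Conditions 2 and 3 follow at once. Condition 1 holds because $\ell$ is constant and convergence in distribution to a continuous c.d.f. is uniform.

### 1.1 Main Theorem

**THEOREM 3 (MAIN THEOREM).** *Let $c=1/100$. For every statistic $T$, every $\varepsilon>0$ and every $\delta\ge0$, there is an $(\varepsilon,\delta)$-differentially private algorithm $A=A_{T,\varepsilon,\delta}$ with the following property. Suppose $T$ is generically asymptotically normal at $P$, and $d,1/\varepsilon\le n^c$. Then, for an i.i.d. sample $X$ of size $n$ from $P$,*
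$$\mathsf{KS}(A(X),T(X))\to0\qquad\text{as }n\to\infty$$
*in each of these cases:*

*(a) (Unbounded range) $\log(1/\delta)\le n^c$.*

*(b) (Bounded range) $\delta=0$, $T$ takes values in $[-\frac\Lambda2,\frac\Lambda2]^d$ with $\log\Lambda\le n^c$, and $\min_j\sigma_j\ge e^{-n^c}$.*

*(c) (Unbounded range, pure privacy) $\delta=0$, and $T$ and $P$ do not vary with $n$.*

Cases (a) and (b) are Theorems 3 and 4 of [Smi11]. Case (c) comes with the same proof.

Two conditions are explicit here that are not written in Smith's statements. Both hold automatically for fixed $T$ and $P$, however $\varepsilon$, $\delta$ and $\Lambda$ vary.

- The first is the rate $\rho\,\ell^9\to0$. The argument sketched in [Smi11] loses a factor of $d$, and so needs the stronger condition $\rho d\to0$.
- The second is the lower bound on $\sigma_j$ in (b). It corresponds to the factor $\Lambda/\sigma$ in Lemma 12 of that paper.

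Appendix A shows that if either condition is dropped, the conclusion fails for every private algorithm.

## 2. THE ESTIMATORS

This section defines the algorithm, proves that it is private, and derives the theorem from two accuracy lemmas. Those lemmas are proved in Section 3.

### 2.1 Splitting into Blocks

Set
$$k=\lfloor n^{2/5}\rfloor,\qquad m=\lfloor n/k\rfloor,\qquad t=\lceil n^{1/25}\rceil.$$
Cut the first $km$ records into $k$ consecutive blocks of size $m$, and let $Z^i\in\mathbb R^d$ be the value of $T$ on block $i$. For the analysis, put
$$Y^i_j=\sqrt m\,(Z^i_j-\theta_j)/\sigma_j,\qquad S=\frac1{\sqrt k}\sum_{i=1}^kY^i.$$
The $Y^i$ are independent copies of $Y(m)$, and $S$ is the standardized block average.

### 2.2 A Nonprivate Estimator: The Block Average

**LEMMA 4 (AVERAGING).** *If $T$ is generically asymptotically normal at $P$ and $d\le n^c$, then $\mathsf{KS}(S,G)\to0$.*

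#### Proof for Fixed $T$ and $P$.

The third moment bound makes $\|Y(m)\|^2$ uniformly integrable, so the covariance of $Y(m)$ tends to that of $G$. The same bound is Lyapunov's condition, so $S-ES$ converges in distribution to $G$. Finally, $|E\,S_j|\le C\sqrt{k/m}\to0$. □

Section 3.1 gives the proof when $T$, $P$ and $d$ vary with $n$.

### 2.3 A Private Estimator: Sampling among Moving Averages

Let $z\in\mathbb R^k$ have sorted entries $z_{(1)}\le\dots\le z_{(k)}$ and mean $\bar z$. Suppose $k\ge8t$. Define the moving averages
$$M_r=\frac1{k-4t}\sum_{i=2t+1}^{k-2t}z_{(i+r)}\qquad(-2t\le r\le2t).$$
They are nondecreasing in $r$, so the open intervals $I_r=(M_{-r},M_r)$ satisfy $I_1\subseteq\dots\subseteq I_{2t}$. Write $|I_r|$ for the length of $I_r$, and let $\nu(y)=1/(\pi(1+y^2))$ be the Cauchy density.

> **Algorithm 1: The aggregator $W_{\varepsilon,\delta}(z)$**
>
> For $s=0,\dots,t-1$, let
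> $$h_s(y)=\begin{cases}e^{\varepsilon s/2}\Bigl(\nu(y)+\dfrac{\delta}{3|I_{t+s}|}\Bigr)&\text{if }y\in I_{t-s},\\[4pt]0&\text{otherwise.}\end{cases}$$
> Output one draw from the density proportional to $w=\max(\nu,h_0,\dots,h_{t-1})$.

No division by zero occurs, since $y\in I_{t-s}$ implies $|I_{t+s}|>0$. The indices $t-s$ and $t+s$ run in opposite directions so that changing one entry costs only one step in $s$.

**LEMMA 5 (PRIVACY).** *For $\varepsilon\le1$, the algorithm $W_{\varepsilon,\delta}$ is $(\varepsilon,\delta)$-differentially private.*

PROOF. Let $z'$ differ from $z$ in one entry, and mark its quantities with primes. For $i<k$ we have $z'_{(i)}\le z_{(i+1)}$ and $z_{(i)}\le z'_{(i+1)}$. Averaging these inequalities gives
$$I'_r\subseteq I_{r+1}\quad\text{and}\quad I_r\subseteq I'_{r+1}\qquad(1\le r<2t).$$
For $s\ge1$, therefore, $I'_{t-s}\subseteq I_{t-(s-1)}$ and $|I'_{t+s}|\ge|I_{t+(s-1)}|$, so $h'_s\le e^{\varepsilon/2}h_{s-1}$. The remaining function $h'_0$ is at most $\nu$ plus a nonnegative function of integral at most $\delta/3$. Hence, for every event $F$,
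$$\int_Fw'\le e^{\varepsilon/2}\int_Fw+\frac\delta3.$$
Let $K=\int w$ and $K'=\int w'$. By symmetry $K\le e^{\varepsilon/2}K'+\delta/3$, and $K'\ge\int\nu=1$. Dividing the last display by $K'$ gives
$$\Pr(W(z')\in F)\le e^{\varepsilon/2}\Bigl(e^{\varepsilon/2}+\frac\delta3\Bigr)\Pr(W(z)\in F)+\frac\delta3\le e^\varepsilon\Pr(W(z)\in F)+\delta.\qquad\square$$

**LEMMA 6 (ACCURACY).** *Let $\mu\in\mathbb R$ and $\tau,B>0$. Suppose that every entry of $z$ lies within $B\tau$ of $\mu$, that more than $2t$ entries are at least $\mu+\tau$, and that more than $2t$ are at most $\mu-\tau$. Then*
$$\Pr\Bigl(|W_{\varepsilon,\delta}(z)-\bar z|>\frac{16tB\tau}k\Bigr)\le e^{-\varepsilon(t-1)/2}\,\min\Bigl\{\frac{24tB}\delta,\ \frac{2k(1+\|z\|_\infty^2)}\tau\Bigr\}.$$

### 2.4 Assembling the Proof

We may assume $\varepsilon\le1$, since otherwise we run the algorithm with $\varepsilon=1$.

> **Algorithm 2: The estimator $A_{T,\varepsilon,\delta}$**
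>
> If $k<8t$, output $0$. Otherwise compute $Z^1,\dots,Z^k$ and, independently for $j=1,\dots,d$, output $A_j=W_{\varepsilon/d,\,\delta/d}(Z^1_j,\dots,Z^k_j)$.

PROOF OF THEOREM 3. One record affects at most one $Z^i$, so $A$ is $(\varepsilon,\delta)$-differentially private by Lemma 5 and composition. For accuracy, let $n$ be large and put $B=n^{3/20}$.

*The hypotheses of Lemma 6 hold.* By Markov's inequality, all $|Y^i_j|$ are at most $B$, except with probability $Cdk/B^3=O(n^{-1/25})$. By normality, each of the events $Y^i_j\ge1$ and $Y^i_j\le-1$ has probability at least $0.15$. Since $t=o(k)$, Chebyshev's inequality shows that for every $j$ each event occurs for more than $2t$ indices $i$, except with probability $O(d/k)$. So, with probability $1-o(1)$, Lemma 6 applies in every coordinate with $\mu=\theta_j$ and $\tau=\sigma_j/\sqrt m$.

*Its failure probability is negligible.* The minimum in Lemma 6 is $e^{O(n^c)}$ in all three cases. In case (a), use its first term. In case (b), use its second term with $\|z\|_\infty\le\Lambda/2$. In case (c), use its second term with $\|z\|_\infty\le|\theta_j|+B\tau=O(1)$. On the other hand, $\varepsilon(t-1)/(2d)=\Omega(n^{2c})$. A union bound shows that all $d$ coordinates succeed with probability $1-o(1)$.

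*Conclusion.* Let $U_j=\sqrt n\,(A_j-\theta_j)/\sigma_j$ and $\lambda=\sqrt{n/(km)}=1+O(1/k)$. On the events above, $|U_j-\lambda S_j|\le16\lambda tB/\sqrt k$ and $|S_j|\le B\sqrt k$. Therefore
$$\|U-S\|_\infty\le\eta\qquad\text{for some deterministic }\eta=O(tB/\sqrt k)=O(n^{-1/100}).$$
Up to $o(1)$, then, $\Pr(U\in R)$ lies between $\Pr(S\in R^{-\eta})$ and $\Pr(S\in R^\eta)$ for every rectangle $R$. Lemma 4 and (1) give $\mathsf{KS}(U,G)\to0$. Shifting and rescaling coordinates preserves rectangles, so
$$\mathsf{KS}(A(X),T(X))=\mathsf{KS}(U,Y(n))\le\mathsf{KS}(U,G)+\rho\to0.\qquad\square$$

#### 2.4.1 When the Sample Size Is Private

Suppose neighboring data sets differ by the insertion of a record. Following the suggestion in [Smi11], release $\hat n=n+\mathsf{Lap}(2/\varepsilon)$, which is $\varepsilon/2$-differentially private [DMNS06]. Let $n'=\lfloor\hat n-\sqrt{\hat n}\rfloor$, or $n'=0$ if $\hat n<1$. If there are fewer than $n'$ records, pad the data to size $n'$ with a default record. Then run $A_{T,\varepsilon/2,\delta}$ on a uniformly random sequence of $n'$ records, drawn without replacement.

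For fixed $n'$, the sequences drawn from two neighbors can be coupled to differ in at most one position. If there is padding, the padded sets differ in one record. Otherwise, sample from the larger set and exchange the extra record, if drawn, for a random undrawn one. Privacy follows by composition.

With probability $1-o(1)$ we have $n-2\sqrt n\le n'\le n$. Given such an $n'$, the sequence is i.i.d. from $P$, and the parameters satisfy $k\sim n^{2/5}$, $m\sim n^{3/5}$, $t\sim n^{1/25}$ and $\lambda=1+O(1/k)$. The accuracy proof uses nothing else about them.

## 3. DETAILED ANALYSIS

### 3.1 Analysis of the Block Average

PROOF OF LEMMA 4. Write $Y=Y(m)$.

*Second moments.* Let $H_v=(v,\infty)$ for $v>0$ and $H_v=(-\infty,v)$ for $v<0$. Every real $x$ equals $\int\operatorname{sgn}(v)\,\mathbf 1[x\in H_v]\,dv$. By Fubini's theorem,
$$|E\,Y_jY_l-E\,G_jG_l|\le\iint\bigl|\Pr(Y_j\in H_v,\,Y_l\in H_{v'})-\Pr(G_j\in H_v,\,G_l\in H_{v'})\bigr|\,dv\,dv'.$$
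The integrand is at most $\rho$ by normality. By Markov's inequality it is also at most $C/r^3$, where $r=\max(|v|,|v'|)$. So the integral is at most $\int_0^\infty8r\min(\rho,C/r^3)\,dr=O(\rho^{1/3})$.

*Smoothing.* Fix a smooth $g:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Given a rectangle $R$ and $\beta>0$, let
$$\phi(x)=\frac1{2d}\sum_{j=1}^d\bigl(e^{\beta(a_j-x_j)}+e^{\beta(x_j-b_j)}\bigr),\qquad f=g\circ\phi.$$
We have $\phi\le1$ on $R$ and $\phi>2$ outside $R^{\ell/\beta}$, so $\mathbf 1_R\le f\le\mathbf 1_{R^{\ell/\beta}}$. The absolute values of the order-$r$ partial derivatives of $\phi$ sum to at most $\beta^r\phi$. Since $f$ vanishes where $\phi>2$, the chain rule bounds the same sum for $f$ by $O(\beta^r)$, for $r=1,2,3$.

*Replacement.* Let $G^1,\dots,G^k$ be copies of $G$, independent of each other and of the data. Then $k^{-1/2}\sum_iG^i$ is distributed as $G$. In $S$, replace $Y^i$ by $G^i$ for one index at a time. At each step, expand $f$ to second order about the sum of the other terms, which is independent of $Y^i$ and $G^i$.

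The coordinate means of $Y^i$ and $G^i$ differ by at most $C/\sqrt m$, their second moments differ by $O(\rho^{1/3})$, and $E\|Y^i\|_\infty^3+E\|G^i\|_\infty^3\le2Cd$. Summing over the $k$ steps gives $|Ef(S)-Ef(G)|\le\Delta$, where
$$\Delta=O\bigl(\beta\sqrt{k/m}+\beta^2\rho^{1/3}+\beta^3d/\sqrt k\bigr)$$
does not depend on $R$. Applying this to $R^{-\ell/\beta}$ and to $R$, we get
$$\Pr(G\in R^{-\ell/\beta})-\Delta\le\Pr(S\in R)\le\Pr(G\in R^{\ell/\beta})+\Delta.$$
By (1), $\mathsf{KS}(S,G)\le\Delta+4\ell^{3/2}/\beta$. Take $\beta=\omega\ell^{3/2}$ for a constant $\omega$. Then $\Delta\to0$, because $\rho\,\ell^9\to0$, $\sqrt{k/m}=O(n^{-0.1})$ and $d/\sqrt k=O(n^{-0.19})$. Hence $\limsup\mathsf{KS}(S,G)\le4/\omega$, and $\omega$ is arbitrary. □

### 3.2 Analysis of the Aggregator

PROOF OF LEMMA 6. Sliding the window by one position exchanges one entry for another, and so changes the average by at most $2B\tau/(k-4t)\le4B\tau/k$. The step from $M_0$ to $M_1$ exchanges $z_{(2t+1)}\le\mu-\tau$ for $z_{(k-2t+1)}\ge\mu+\tau$. Thus
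$$|I_{2t}|\le\frac{16tB\tau}k\qquad\text{and}\qquad|I_1|\ge\frac{2\tau}k.$$
The extreme windows average the smallest and the largest entries, so $M_{-2t}\le\bar z\le M_{2t}$. Every output in $I_t$ is therefore within $16tB\tau/k$ of $\bar z$.

Outside $I_t$ we have $w=\nu$, so the output misses $I_t$ with probability at most $1/\int w$. Every $y\in I_1$ has $|y|\le\|z\|_\infty$, and so
$$\int w\ge\int h_{t-1}\ge e^{\varepsilon(t-1)/2}\,|I_1|\Bigl(\frac1{\pi(1+\|z\|_\infty^2)}+\frac\delta{3|I_{2t}|}\Bigr).$$
Substituting the two bounds on the lengths proves the lemma. □

## APPENDIX

## A. THE UNIFORMITY CONDITIONS CANNOT BE DROPPED

This appendix is not used in the proof of Theorem 3. It relies on group privacy [DR14]: if $x$ and $x'$ differ in at most $r$ positions, then $\Pr(A(x)\in F)\le e^{r\varepsilon}(\Pr(A(x')\in F)+r\delta)$.

The first example shows that growing dimension requires a rate of normality involving a power of $\log d$. We do not claim that the exponent $9$ is optimal.

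**PROPOSITION 7.** *Suppose Definition 2 requires only $\rho\to0$. Then, for every $c\in(0,1]$, statements (a) and (b) of Theorem 3 are false.*

PROOF. For large $n$, set
$$d=\lfloor n^{c/3}\rfloor,\quad\varepsilon=d^{-3},\quad\delta=e^{-d},\quad p=d^2/n,\quad q=(\log d)^{-1/2},\quad\gamma=1+q.$$
Let $\theta\in\{\pm\sqrt{2\log d/n}\}^d$. A record from $P_\theta$ has three independent parts:

- a vector $\xi\sim N(\theta,\gamma^2I)$;
- a multiplier $\kappa$, equal to $2$ with probability $q$ and to $1$ otherwise;
- a tag, equal to $\theta$ with probability $p$ and blank otherwise.

If some record is tagged, $T$ reads $\theta$ from the first tag and returns $\theta+(\bar\xi-\theta)/\gamma$. Otherwise it returns $\kappa_1\bar\xi/\gamma$, where $\kappa_1$ is the first record's multiplier.

*The hypotheses hold.* Take $\sigma_j=1$ and $G\sim N(0,I)$. Given a tag, $Y(m)$ is distributed as $G$. With probability at most $e^{-pm}$ there is no tag, and then $Y(m)$ is distributed as $\kappa_1G+(\kappa_1/\gamma-1)\sqrt m\,\theta$. Since $E\kappa_1=\gamma$, the bias is zero.

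Also $\sqrt m\,\|\theta\|_2=\sqrt{pm}\,\sqrt{2\log d/d}$. So, for every $m\ge1$, the third absolute moment of $Y(m)$ in any direction is $O(1+e^{-pm}(pm)^{3/2})=O(1)$. Its distance from $G$, even in total variation, is at most
$$q+e^{-pm}\sqrt m\,\|\theta\|_2\le2q\to0.$$

*The conclusion fails.* Let $O_\theta$ be the open orthant containing $\theta$, and let $\Phi$ be the standard normal c.d.f. Then
$$\Pr(T(X)\in O_\theta)\ge\Phi\bigl(\sqrt{2\log d}\bigr)^d-2q\to1.$$
Let $A$ be any $(\varepsilon,\delta)$-differentially private algorithm, and let $X^\circ$ be $X$ with its tags erased. With probability $1-o(1)$ there are at most $2d^2$ tags. Group privacy then gives
$$\Pr(A(X)\in O_\theta)\le\Pr(A(X^\circ)\in O_\theta)+o(1).$$
For uniformly random $\theta$, the most likely orthant given $X^\circ$ is that of $\bar\xi$. The average over $\theta$ of the last probability is therefore at most $\Phi(\sqrt{2\log d}/\gamma)^d$. This tends to $0$, because $1-1/\gamma^2\ge q$ for large $d$, and so
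$$d\,\Bigl(1-\Phi\bigl(\sqrt{2\log d}/\gamma\bigr)\Bigr)=\Theta\Bigl(\frac{d^{1-1/\gamma^2}}{\sqrt{\log d}}\Bigr)=\Omega\Bigl(\frac{e^{\sqrt{\log d}}}{\sqrt{\log d}}\Bigr)\to\infty.$$
Hence $\mathsf{KS}(A(X),T(X))\to1$ for some choice of $\theta=\theta(n)$, which refutes (a).

For (b), clip each coordinate of $T$ to $[-n,n]$. Since $E\,T_j^2=O(1)$, clipping changes $T$ with probability $O(d/n^2)$ and moves each coordinate mean by $O(1/n)$. It preserves the orthant and does not increase $|T_j-\theta_j|$. The same argument therefore applies. □

**PROPOSITION 8.** *Statement (b) of Theorem 3 is false without a lower bound on the $\sigma_j$.*

PROOF. We use the standard packing argument [HT10]. Take $d=\varepsilon=1$ and $P=N(\theta,\sigma^2)$, with $|\theta|\le1/2$ and $\sigma=e^{-2n}$. Let $T$ be the sample mean clipped to $[-1,1]$, which satisfies Definition 2.

Suppose $\mathsf{KS}(A(X),T(X))\le1/4$ for every such $\theta$. Then $A(X)$ lies within $2\sigma$ of $\theta$ with probability at least $1/2$. By group privacy, $A(0,\dots,0)$ lies in each interval $[\theta-2\sigma,\theta+2\sigma]$ with probability at least $e^{-n}/2$. There are $\Omega(e^{2n})$ disjoint such intervals, which is impossible for large $n$. □
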